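# BEST CONSTANTS FOR ILL-POSED PROBLEMS WITH PRESCRIBED BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inequalities $\|Ax-h\|\le\varepsilon$, $\|Bx\|\le\beta$ are considered in Hilbert space, with $A$ and $B^{-1}$ bounded. One approximate solution is required to be accurate in every seminorm. J. N. Franklin wrote three approximations as the cases $p=1,2,\infty$ of one formula. The best exponent is shown to be $p=3$. It lowers K. Miller's error factor $\sqrt2$ to $2/\sqrt3$, and no method, linear or not, has a smaller factor valid for all problems. The best worst-case factors are also found for $m$ inequalities $\|A_ix-h_i\|\le\varepsilon_i$ whose joint operator is one-to-one with closed range. By this measure, least squares is a best linear method if and only if $m\ge4$, and nonlinear methods do better than linear ones if and only if $m\ge5$. The backward heat equation and ill-conditioned matrices serve as applications.

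**1. Introduction.** Suppose an unknown element $x^0$ of a real or complex Hilbert space $H$ satisfies

$$\|Ax^0-h\|\le\varepsilon,\qquad \|Bx^0\|\le\beta. \tag{1.1}$$

The first inequality represents an ill-posed equation with inexact data, and the second is a prescribed bound. The operator $A$ is bounded. The operator $B$, with domain $D$, has a bounded inverse defined on $H$. The positive numbers $\varepsilon$ and $\beta$ are known, and we put $\lambda=\varepsilon/\beta$.

For a seminorm $\langle x\rangle$ on $D$, K. Miller [13] introduced the quantity

$$\mathcal M(\varepsilon,\beta)=\sup\{\langle x\rangle:\ \|Ax\|\le\varepsilon,\ \|Bx\|\le\beta\}. \tag{1.2}$$

No method can guarantee an error less than $\mathcal M$, because the data $h=0$ do not distinguish $x$ from $-x$. Miller showed that the solution $x^1$ of

$$\|Ax-h\|^2+\lambda^2\|Bx\|^2=\text{minimum} \tag{1.3}$$

satisfies

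$$\langle x^1-x^0\rangle\le\sqrt2\,\mathcal M(\varepsilon,\beta). \tag{1.4}$$

Here $x^1$ does not depend on the seminorm. One computed function is almost best possible for point values, for derivatives, and in the mean.

For deconvolution, where $A$ and $B$ are positive functions of the frequency, J. N. Franklin [7, (4.28)] observed that three approximations can be written as

$$\frac{A^{p-1}h}{A^p+\lambda^pB^p}. \tag{1.5}$$

His own minimum principle gives $p=1$, least squares gives $p=2$, and a sharp cutoff gives $p=\infty$. We shall ask which exponent is best, and whether any other method is better still.

By a *method* we mean any rule that assigns to the data an element $\hat x$ of $D$. The method *has the constant* $C$ if

$$\langle\hat x-x^0\rangle\le C\,\mathcal M(\varepsilon,\beta) \tag{1.6}$$

for every seminorm and for all $x^0,h$ satisfying (1.1).

A different question has been studied thoroughly. If one Hilbert seminorm is fixed in advance, A. Melkman and C. Micchelli [12] showed that least squares attains the error $\mathcal M$ when its parameter is adjusted to that seminorm. S. Foucart and C. Liao [5], [6] showed how to compute the parameter, and they pointed out that the theory does not extend to more than two quadratic constraints. These results do not give (1.6), since the approximation changes with the seminorm. For (1.6) the best earlier constant known to us is Miller's $\sqrt2$. For $m$ inequalities his argument gives $\sqrt m$, while any element that satisfies all the inequalities gives the constant 2; compare [1].

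In §2 we extend (1.5) to operators that need not commute or be Hermitian, and we prove that $p=3$ has the constant $2/\sqrt3=1.1547\ldots$. In §3 we prove that no method has a smaller constant for all problems, and that every other exponent is worse.

In §§4 and 5 we take $m$ inequalities $\|A_ix^0-h_i\|\le\varepsilon_i$ in Hilbert spaces. Each has its own data, and the joint operator is one-to-one with closed range. The least constants valid for all such problems are these:

| | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| all methods | $2/\sqrt3$ | $3/\sqrt5$ | $3/2$ | $2-2/m$ |
| linear methods | $2/\sqrt3$ | $3/\sqrt5$ | $3/2$ | $(1+\sqrt m)/2$ |
| least squares | $(1+\sqrt2)/2$ | $(1+\sqrt3)/2$ | $3/2$ | $(1+\sqrt m)/2$ |

A particular problem may of course admit a smaller constant.

The middle row is also the supremum of the relative projection constants of closed subspaces of $\ell_\infty$-sums of $m$ Hilbert spaces. For one-dimensional summands, the upper bound $(1+\sqrt m)/2$ follows from a theorem of H. König, D. Lewis, and P.-K. Lin [8]. In the same case the upper bound $2-2/m$ in the first row follows from a theorem of F. Bohnenblust [2].

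**2. Error estimates.** Let $\varphi=\hat x-x^0$. The inequality (1.6) holds for all seminorms if and only if

$$\|A\varphi\|\le C\varepsilon,\qquad \|\lambda B\varphi\|\le C\varepsilon. \tag{2.1}$$

For if (2.1) holds, then $\varphi/C$ competes in (1.2). Conversely, the two seminorms $\|Ax\|$ and $\|\lambda Bx\|$ have $\mathcal M\le\varepsilon$.

The norm $\|x\|$ does not occur in (2.1), so we may replace it. The domain $D$ is a Hilbert space under the norm

$$\|x\|_D^2=\|Ax\|^2+\lambda^2\|Bx\|^2 .$$

Write the polar decomposition of $A:D\to H$ as $A=Wa$, where $0\le a\le I$ on $D$ and $W:D\to H$ is a partial isometry. Let $b=(I-a^2)^{1/2}$. Then $a$ and $b$ commute, and

$$\|Ax\|=\|ax\|_D,\qquad \|\lambda Bx\|=\|bx\|_D,\qquad W^*A=a. \tag{2.2}$$

This is the construction of W. Pusz and S. Woronowicz [14]. For matrices it amounts to the generalized singular value decomposition.

Let $f$ and $g$ be bounded, real Borel functions of $a$ such that $af+bg=I$. They define the linear method

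$$\hat x=fW^*h. \tag{2.3}$$

The *method of exponent* $p$, for $1\le p<\infty$, is given by

$$f=\frac{a^{p-1}}{a^p+b^p},\qquad g=\frac{b^{p-1}}{a^p+b^p}. \tag{2.4}$$

For $p=\infty$ we take $(f,g)=(1/a,0)$ where $a\ge b$, and $(f,g)=(0,1/b)$ where $a<b$.

If $A$ and $B$ are positive functions, then $W$ is multiplication by $(A^2+\lambda^2B^2)^{1/2}$. In that case $a=A/W$, $b=\lambda B/W$, and $W^*h=h/W$, so that (2.3) reduces to (1.5). For all $A$ and $B$, the exponent $p=2$ gives Miller's solution $x^1$.

For numerical work we shall also use the rational functions

$$f=\frac{a(3a^2+b^2)}{\Delta},\qquad g=\frac{b(a^2+3b^2)}{\Delta},\qquad \Delta=3a^4+2a^2b^2+3b^4. \tag{2.5}$$

**THEOREM 1.** *Let $A$ and $B^{-1}$ be bounded, and let $x^0$ satisfy (1.1). Define $\hat x$ by (2.3), using either (2.4) with $p=3$ or (2.5). Then for every seminorm*

$$\langle\hat x-x^0\rangle\le\frac2{\sqrt3}\,\mathcal M(\varepsilon,\beta). \tag{2.6}$$

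*Proof.* Set $u=W^*(h-Ax^0)$ and $v=-bx^0$. Since $af+bg=I$, formulas (2.2) and (2.3) give

$$\varphi=fu+gv,\qquad \|u\|_D\le\varepsilon,\quad \|v\|_D\le\varepsilon. \tag{2.7}$$

For $p=3$ we have the identity

$$1-a^2(f^2+3g^2)=\frac{b^3(a-b)^2(2a+b)}{(a^3+b^3)^2},$$

and for (2.5) we have

$$1-a^2(f^2+3g^2)=\frac{3b^2(a^2+3b^2)(a^2-b^2)^2}{\Delta^2}.$$

Both right sides are nonnegative. Hence the row operator $(af,\ \sqrt3\,ag)$ from $D\oplus D$ to $D$ has norm at most 1. Applying it to $(u,v/\sqrt3)$, we obtain

$$\|A\varphi\|^2=\|a\varphi\|_D^2\le\|u\|_D^2+\tfrac13\|v\|_D^2\le\tfrac43\varepsilon^2 .$$

Interchanging $a$ with $b$ interchanges $f$ with $g$. Therefore

$$\|\lambda B\varphi\|^2\le\tfrac13\|u\|_D^2+\|v\|_D^2\le\tfrac43\varepsilon^2 .$$

This is (2.1) with $C=2/\sqrt3$. $\square$

**3. Comparisons.** We first compare (2.6) with all other methods. It is enough to look at positive, commuting operators.

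**THEOREM 2.** *Let $A$ and $B$ be multiplications by positive functions in $L^2$ of a $\sigma$-finite measure, with $A$ and $1/B$ bounded. Put $\rho=\lambda B/A$. Suppose $0<\delta<\frac12$, and suppose the three sets*

$$\Omega_1=\{1\le\rho\le1+\delta\},\qquad \Omega_2=\{\rho\le\delta\},\qquad \Omega_3=\{\rho\ge1/\delta\} \tag{3.1}$$

*have positive measure. If a method, linear or not, has the constant $C$, then*

$$C\ge\frac{2}{\sqrt3\,(1+2\delta)}. \tag{3.2}$$

The hypothesis holds for the matrices $A=I$, $\lambda B=\operatorname{diag}(1,\delta,1/\delta)$. Thus the constant in Theorem 1 cannot be lowered even for diagonal matrices of order three.

*Proof of the theorem.* The sets (3.1) are disjoint. Choose a function $e_j$ of norm 1 supported in $\Omega_j$. Define these elements of $D$:

$$y_1=e_1/A,\qquad y_2=e_2/A,\qquad y_3=e_3/(\lambda B).$$

Let $\eta=\sqrt8/3$ and $h=\frac23e_1$, and consider the four elements

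$$x^0=y_1\pm\eta y_2,\qquad x^0=-\tfrac13y_1\pm\eta y_3. \tag{3.3}$$

The first pair satisfies $\|Ax^0-h\|=1$ and $\|\lambda Bx^0\|\le1+2\delta$. For the second pair both norms are at most $1+\delta$.

Let $\hat x$ be any element of $D$. Since $\lambda B\ge A$ on $\Omega_1$, the triangle inequality on that set gives

$$\|A(\hat x-y_1)\|+\|\lambda B(\hat x+\tfrac13y_1)\|\ge\tfrac43\|Ay_1\|=\tfrac43 .$$

So one of the two terms is at least $\frac23$. If it is the first, the parallelogram law shows that one member of the first pair (3.3) has

$$\|A(\hat x-x^0)\|^2\ge\tfrac49+\eta^2=\tfrac43 .$$

If it is the second, one member of the second pair has $\|\lambda B(\hat x-x^0)\|^2\ge\frac43$.

Now multiply $h$ and the elements (3.3) by $\varepsilon/(1+2\delta)$. All four then satisfy (1.1) with the same data, and (2.1) yields (3.2). $\square$

Next we compare the exponents with each other. Let $C(p)$ be the least constant that the method of exponent $p$ has for all problems (1.1).

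**THEOREM 3.** *If $1\le p\le\infty$ and $p\ne3$, then $C(p)>C(3)=2/\sqrt3$. In particular,*

$$C(1)=2,\qquad C(2)=\frac{1+\sqrt2}{2},\qquad C(\infty)=\sqrt2. \tag{3.4}$$

*These statements remain true if $A$ and $B$ are restricted to positive diagonal matrices.*

*Proof.* The value of $C(3)$ comes from Theorems 1 and 2. For the upper bounds in (3.4) we use (2.7). We estimate $a\varphi$; the estimate of $b\varphi$ is similar.

If $p=1$, then $a\varphi=a(a+b)^{-1}(u+v)$ has norm at most $2\varepsilon$. If $p=\infty$, then $afu$ and $agv$ are orthogonal, and each has norm at most $\varepsilon$. If $p=2$, then

$$2a\varphi=u+[(a^2-b^2)u+2abv].$$

The bracket has norm at most $\sqrt2\,\varepsilon$, because $(a^2-b^2)^2+(2ab)^2=I$.

For the lower bounds let $\varepsilon=\beta=1$, $A=I$, and $B=\operatorname{diag}(\rho,\delta)$. For $0\le r\le1$ take

$$x^0=(-1/\rho,\,0),\qquad h=x^0+(r,\sqrt{1-r^2}).$$

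Compute $A\varphi$ from (1.5), and let $\delta\to0$. The result is

$$C(p)^2\ge\psi(\rho)^2+1-r^2,\qquad \psi(\rho)=\frac{r+\rho^{p-1}}{1+\rho^p}. \tag{3.5}$$

For $p=1$ take $r=1$ and $\rho\to0$. For $p=2$ take $r=1$ and $\rho=\sqrt2-1$. For $p=\infty$, where $\psi=1/\rho$ if $\rho>1$, take $r=0$ and $\rho\downarrow1$. These choices prove (3.4).

Finally, let $p$ be finite and take $r=\frac13$. Then

$$\psi(1)=\frac23,\qquad \psi'(1)=\frac{p-3}{6}.$$

If $p\ne3$, there is a $\rho$ near 1 with $\psi(\rho)>\frac23$, and (3.5) gives $C(p)^2>\frac49+\frac89=\frac43$. $\square$

*Note 1.* The upper bound $C(\infty)\le\sqrt2$ for commuting operators is Miller's; see also [7, (4.21)]. If $A$ and $B$ do not commute, our method of exponent 1 need not agree with Franklin's $(A+\lambda B)^{-1}h$.

**4. Several inequalities.** There may be several measurements and several prescribed bounds. Let $m\ge2$, and let $A_1,\dots,A_m$ be linear maps from a vector space $D$ into Hilbert spaces $H_1,\dots,H_m$. Suppose

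$$\|A_ix^0-h_i\|\le\varepsilon_i\qquad(i=1,\dots,m), \tag{4.1}$$

where $\varepsilon_i>0$. We assume that the joint operator $x\mapsto(A_1x,\dots,A_mx)$ is one-to-one with closed range. All the $h_i$ are regarded as data, and $\mathcal M$ now means the supremum of $\langle x\rangle$ subject to $\|A_ix\|\le\varepsilon_i$ for all $i$.

Let $Z=H_1\oplus\cdots\oplus H_m$, and let $Q_i$ be the orthogonal projection onto $H_i$. Write $z_i=Q_iz$. Besides the Hilbert norm $\|z\|$ we use

$$|z|=\max_i\|z_i\| .$$

Identify $x$ with the vector $(A_ix/\varepsilon_i)$, and put $h=(h_i/\varepsilon_i)$. Then $D$ becomes a closed subspace $X$ of $Z$, and every closed subspace arises in this way. As in (2.1), a method $h\mapsto\hat x\in X$ has the constant $C$ exactly when

$$|\hat x-x^0|\le C\quad\text{whenever}\quad x^0\in X,\quad |x^0-h|\le1. \tag{4.2}$$

**THEOREM 4.** *Every problem (4.1) has a method with the constant*

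$$K_m=\frac{m}{\sqrt{2m-1}}\quad(m=2,3),\qquad K_m=2-\frac2m\quad(m\ge4).$$

*For each $m$ there is a finite-dimensional problem for which no method has a smaller constant.*

*Proof.* Let $k=1-1/m$. Then

$$K_m^2=\max_{0\le r\le1}\,[\,1-r^2+k^2(1+r)^2\,]. \tag{4.3}$$

Indeed, the bracket is concave, with stationary point $r=(m-1)^2/(2m-1)$. This point lies in $[0,1]$ for $m=2,3$. For $m\ge4$ the maximum occurs at $r=1$.

Fix data $h$ for which (4.1) has a solution. The set

$$S=\{x-h:\ x\in X,\ |x-h|\le1\}$$

is nonempty, convex, and weakly compact. For $z,c\in S$ define

$$F_i(z,c)=1-\|z_i\|^2+\|z_i-c_i\|^2=1-2\operatorname{Re}(z_i,c_i)+\|c_i\|^2 .$$

This function is affine in $z$, and it is convex and weakly lower semicontinuous in $c$. It is at least $\|z_i-c_i\|^2$. Hence $\hat x=h+c$ will satisfy (4.2) with $C=K_m$ if we find $c\in S$ such that

$$F_i(z,c)\le K_m^2\qquad\text{for all } i \text{ and all } z\in S. \tag{4.4}$$

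By compactness, it suffices to satisfy finitely many of these inequalities. We use the minimax theorem [4] in this form: for finitely many convex, lower semicontinuous functions on a compact convex set, the minimum of their maximum equals the supremum of the minima of their convex combinations. Since $F_i$ is affine in $z$, each convex combination can be written as

$$\sum_{i=1}^m\mu_iF_i(z^i,c),\qquad z^i\in S,\quad \mu_i\ge0,\quad \sum\mu_i=1. \tag{4.5}$$

As in Bohnenblust's theorem [2], we try the centroid $c=(z^1+\cdots+z^m)/m$. If $r=\|z^i_i\|$, then

$$\|z_i^i-c_i\|\le\frac1m\sum_{j\ne i}\|z^i_i-z^j_i\|\le k(1+r).$$

By (4.3), each $F_i(z^i,c)$ is at most $K_m^2$. Then so is (4.5), and (4.4) has a solution.

For the example, let each $H_i$ have two dimensions, with coordinates $(\xi_i,\eta_i)$. Let $X$ be the hyperplane $\sum\xi_i=0$, and let $r$ give the maximum in (4.3). Choose $h$ so that $X-h$ is the hyperplane $\sum\xi_i=m-1-r$.

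For any $\hat x\in X$, the vector $c=\hat x-h$ has $\operatorname{Re}\xi_i\ge(m-1-r)/m$ for some $i$. The set $S$ contains the two vectors with

$$z_i=(-r,\ \pm\sqrt{1-r^2}),\qquad z_j=(1,0)\quad(j\ne i).$$

For one of them,

$$\|c_i-z_i\|^2\ge\Big(\frac{m-1-r}{m}+r\Big)^2+1-r^2=k^2(1+r)^2+1-r^2=K_m^2 .$$

Taking $x^0=h+z$ completes the proof. $\square$

**5. Linear methods.** Suppose the method $\hat x=Ph$ is linear in $h=(h_1,\dots,h_m)$ and has a finite constant. Taking $h=x^0$ in (4.2) and rescaling, we see that $Px^0=x^0$ on $X$. Thus $P$ is a projection of $Z$ onto $X$. Its least constant is

$$|P|=\sup\{|Pz|:\ |z|\le1\}.$$

The least-squares method, which minimizes $\sum\varepsilon_i^{-2}\|A_ix-h_i\|^2$, is the orthogonal projection.

**THEOREM 5.** *Every problem (4.1) has a linear method with the constant*

$$L_m=\frac{m}{\sqrt{2m-1}}\quad(m=2,3),\qquad L_m=\frac{1+\sqrt m}{2}\quad(m\ge4).$$

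*No smaller number has this property, even for finite-dimensional problems. For every $m\ge2$, the least constant that least squares has for all problems (4.1) is $(1+\sqrt m)/2$.*

Since $(1+\sqrt m)/2-(2-2/m)=(\sqrt m-2)^2(\sqrt m+1)/(2m)$, we have $K_m<L_m$ exactly when $m\ge5$.

The proof needs two lemmas. The first gives a minimum principle with operator weights. The weights are determined by the diagonal blocks of their own residual projection, somewhat as in the change of density of D. Lewis [10].

**LEMMA 1.** *For every $m\ge2$, each closed subspace $X$ of $Z$ is the range of a projection $P$ with $|P|\le m/\sqrt{2m-1}$.*

*Proof.* First let $Z$ have finite dimension. Put

$$\kappa=\frac{m}{2m-2},\qquad \nu=1+\frac\kappa m=\frac{2m-1}{2m-2},$$

so that $2(\nu-\kappa)=1$. The block-diagonal Hermitian operators $V$ with $I\le V\le(1+\kappa)I$ form a compact convex set. Let $R(V)$ be the orthogonal projection onto $(V^{-1/2}X)^\perp$. The map

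$$V\mapsto I+\kappa\sum_iQ_iR(V)Q_i$$

is continuous and takes this set into itself. By Brouwer's theorem there is a $V$ with

$$V=I+\kappa\sum_iQ_iRQ_i,\qquad R=R(V). \tag{5.1}$$

Let $Ph$ be the solution of

$$(V^{-1}(x-h),\,x-h)=\text{minimum},\qquad x\in X. \tag{5.2}$$

Then $P=V^{1/2}(I-R)V^{-1/2}$ is a projection onto $X$.

For every $z$,

$$(Rz,z)=\Big\|\sum_iRz_i\Big\|^2\le m\sum_i(Rz_i,z_i).$$

So (5.1) implies $V\ge I+(\kappa/m)R$. Taking inverses, we find

$$\nu\,(V^{-1}y,y)\le\|y\|^2\qquad\text{if } Ry=y. \tag{5.3}$$

Fix $i$ and a unit vector $q\in H_i$. Then

$$P^*q=q-w,\qquad w=V^{-1/2}y,\qquad y=RV^{1/2}q .$$

Let $\Gamma=Q_iRQ_i$. On $H_i$ we have $V=I+\kappa\Gamma$, which commutes with $\Gamma$. Hence $w_i=\Gamma q$, and (5.3) gives

$$\nu\|w\|^2\le\|y\|^2=(\Gamma Vq,q)=(\Gamma q,q)+\kappa\|\Gamma q\|^2 .$$

Subtract $\nu\|w_i\|^2$ and multiply by 2. Because $2(\nu-\kappa)=1$, the result is

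$$2\nu\sum_{j\ne i}\|w_j\|^2\le2(\Gamma q,q)-\|\Gamma q\|^2=1-\|q-w_i\|^2. \tag{5.4}$$

If $|z|\le1$, then (5.4) and Cauchy's inequality give

$$|(Pz,q)|\le\|q-w_i\|+\sum_{j\ne i}\|w_j\|\le\Big(1+\frac{m-1}{2\nu}\Big)^{1/2}=\frac m{\sqrt{2m-1}} .$$

Since $i$ and $q$ are arbitrary, this is the required bound.

Now let $Z$ be arbitrary, and let $Y$ be a finite-dimensional subspace of $X$. The orthogonal projection of $Z$ onto $Q_1Y\oplus\cdots\oplus Q_mY$ does not increase $|z|$. Following it by the projection just constructed, we get a projection $P_Y$ of $Z$ onto $Y$ with the required bound.

Order the subspaces $Y$ by inclusion. The bounded net $P_Y$ has a cluster point $P$ in the weak operator topology. The range of $P$ lies in $X$, because $X$ is weakly closed. Also $Px=x$ for $x\in X$, because eventually $P_Yx=x$. The bound is preserved, since $|z|$ is weakly lower semicontinuous. $\square$

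Call a number $\alpha$ *admissible* if there are $m$ orthogonal projections $E_i$ on some space $\mathbb R^d$, $d\ge1$, with $\sum E_i=\alpha I$. Zero projections are allowed. The next lemma comes from the work of S. Kruglyak, V. Rabanovich, and Yu. Samoilenko [9]. We include a proof, which uses their transformations for $m=5$ and the "spectral tetris" construction of [3] for $m\ge6$.

**LEMMA 2.** *If $m\ge5$, then $\alpha_m=2\sqrt m/(\sqrt m-1)$ is a limit of admissible numbers.*

*Proof.* Let $\alpha>1$ be admissible. The map $y\mapsto\alpha^{-1/2}(E_1y,\dots,E_my)$ is an isometry of $\mathbb R^d$ into the direct sum of the ranges of the $E_i$. This direct sum has dimension $\alpha d>d$. The orthogonal projection $R$ onto the image of the isometry satisfies

$$Q_iRQ_i=\alpha^{-1}Q_i. \tag{5.5}$$

By (5.5), the operators $\frac{\alpha}{\alpha-1}(I-R)Q_i(I-R)$ are orthogonal projections on the nonzero range of $I-R$. Their sum is $\frac\alpha{\alpha-1}I$. Passing to the complementary projections, we see that $m-\alpha/(\alpha-1)$ is admissible.

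For $m=5$, start with the admissible number 5 and iterate the increasing map $\alpha\mapsto4-1/(\alpha-1)$. The iterates decrease to the larger fixed point, which is $(5+\sqrt5)/2=\alpha_5$.

For $m\ge6$ we have $2<\alpha_m<4$. We show that six projections suffice for every rational $\alpha$ in $(2,4)$. Choose an even $d\ge4$ such that $d\alpha$ is an integer, and index the standard basis $e_j$ of $\mathbb R^d$ modulo $d$. Let $s_j$ be the fractional part of $-j\alpha$. Then

$$n_j=\alpha-2+s_j-s_{j-1}$$

is an integer strictly between $-1$ and $3$. The unit vectors

$$\sqrt{1-s_j/2}\;e_j\pm\sqrt{s_j/2}\;e_{j+1}$$

fall into four orthonormal families, according to the sign and the parity of $j$. The projections onto the four spans add up to $\operatorname{diag}(2-s_j+s_{j-1})$. Two coordinate projections supply the remainder, $\operatorname{diag}(n_j)$. $\square$

*Proof of Theorem 5.* Let $\Pi$ be the orthogonal projection onto $X$. Since $2\Pi-I$ is an isometry,

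$$2\|(\Pi z)_i\|\le\|z_i\|+\|(2\Pi-I)z\|\le(1+\sqrt m)\,|z|. \tag{5.6}$$

To obtain equality, let the $H_i$ be one-dimensional, let $z=(1,\dots,1)$, and let $X$ be spanned by $e_1+z/\sqrt m$. Then $(2\Pi-I)z=\sqrt m\,e_1$. This proves the statement about least squares.

Lemma 1 and (5.6) give the upper bound $L_m$. For $m\le4$ we have $L_m=K_m$, and the lower bound follows from Theorem 4. For $m\ge5$ we use the trace argument that is customary for projection constants.

Take an admissible $\alpha>2$, take $R$ as in (5.5), and put $J=I-2R$. This matrix is real, symmetric, and orthogonal, and

$$Q_iJQ_i=\theta Q_i,\qquad \theta=1-2/\alpha .$$

Replace $J$ by the direct sum of $m!$ copies, in which the $m$ blocks are labelled in all possible orders. Let $n$ be the order of the new matrix. Every $Q_i$ now has rank $n/m$, and the Frobenius norm of $Q_jJQ_i$ is the same for all $i\ne j$. Since $\sum_j\|Q_jJQ_i\|^2=n/m$, we have

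$$\|Q_iJQ_i\|^2=\frac nm\,\theta^2,\qquad \|Q_jJQ_i\|^2=\frac nm\,\frac{1-\theta^2}{m-1}\quad(j\ne i). \tag{5.7}$$

Let $Z$ be the space of all $n\times n$ matrices, with the Frobenius inner product. Let $J$ and the $Q_i$ act on $Z$ by left multiplication, and define

$$H_i=Q_iZ,\qquad X=\{z:\ Jz=z\}.$$

The matrix $J$ has trace $\theta n$, so $\dim X=n^2(1+\theta)/2$.

Let $P$ be any projection of $Z$ onto $X$. Then $JP=P$. Let $O$ run over the signed permutation matrices. The average of the square of an entry of $O$ is $1/n$, and the average of the product of two different entries is 0. So the average of $(TO,O)$ is $n^{-1}\operatorname{tr}T$ for every linear operator $T$ on $Z$. It follows that

$$\operatorname*{ave}_O\ \sum_i(PJQ_iO,\,Q_iO)=\frac1n\operatorname{tr}(PJ)=\frac1n\operatorname{tr}P=\frac{n(1+\theta)}2. \tag{5.8}$$

Each term in the sum has modulus at most $|P|\,|JQ_iO|\,\|Q_iO\|$. Right multiplication by $O$ preserves the Frobenius norm. Thus (5.7) and (5.8) give

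$$|P|\ \ge\ \frac{1+\theta}{2\max\{\theta,\ \sqrt{(1-\theta^2)/(m-1)}\,\}} .$$

By Lemma 2 we may let $\alpha\to\alpha_m$. Then $\theta\to1/\sqrt m$, and the right side tends to $(1+\sqrt m)/2$. $\square$

*Note 2.* For $m=2$ the best methods of §2 are explicit. For $m=3$ the weights in (5.2) come from a fixed-point theorem, and we have not analyzed an algorithm for computing them.

**6. Deconvolution.** After a Fourier transformation, a convolution problem with a prescribed bound reads

$$\|A(\omega)U_0(\omega)-H(\omega)\|\le\varepsilon,\qquad \|B(\omega)U_0(\omega)\|\le\beta, \tag{6.1}$$

where $H(\omega)$ now denotes the transform of the data. Let $A$ and $B$ be positive, even, and continuous, with $A$ and $1/B$ bounded. By Theorem 1, the approximation

$$\hat U(\omega)=\frac{A^2(\omega)H(\omega)}{A^3(\omega)+\lambda^3B^3(\omega)} \tag{6.2}$$

has the constant $2/\sqrt3$.

Suppose $B/A$ is unbounded, as it is when $A(\omega)\to0$ at infinity. Then the sets (3.1) have positive measure whenever $\lambda\inf(B/A)<\delta<\frac12$. The functions $e_j$ in Theorem 2 can be taken real and even, so that the original data and solutions are real. Thus *for each such deconvolution problem, the best constant of all methods tends to $2/\sqrt3$ as $\varepsilon/\beta\to0$.*

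*Example.* Let $u(z,t)$ solve $u_t=u_{zz}$ on the real line for $t>-\sigma$. Suppose $\|u(\cdot,-\sigma)\|\le\beta$, and suppose $u(\cdot,\tau)$ is known within $\varepsilon$ in $L^2$, where $\sigma,\tau>0$. This is Franklin's example [7, §4], with

$$A(\omega)=e^{-\tau\omega^2},\qquad B(\omega)=e^{\sigma\omega^2}.$$

Let $\hat u(\cdot,t)$ have the transform $e^{-t\omega^2}\hat U(\omega)$, where $\hat U$ is given by (6.2). Then $\hat u$ is itself a solution of the heat equation. By (2.1) and Hölder's inequality,

$$\|\hat u(\cdot,t)-u(\cdot,t)\|\le\frac2{\sqrt3}\;\beta^{(\tau-t)/(\sigma+\tau)}\,\varepsilon^{(\sigma+t)/(\sigma+\tau)}\qquad(-\sigma\le t\le\tau). \tag{6.3}$$

At a single time the factor can be reduced to 1 by a method adjusted to that time [15]. This cannot be done for all times by one solution of the heat equation. Suppose a method returns such a solution and satisfies (6.3) with the factor $C$. The cases $t=\tau$ and $t=-\sigma$ are precisely (2.1). For $\lambda<\frac12$, Theorem 2 with $\delta\downarrow\lambda$ then gives

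$$C\ge\frac{2}{\sqrt3\,(1+2\lambda)} .$$

With Franklin's numbers $\beta=1$ and $\varepsilon=10^{-4}$, the best factor lies between $1.1544$ and $1.1548$.

**7. Ill-conditioned matrices.** Let $A$ and $B$ be real matrices, with $B$ nonsingular, and let $h$ be real. The method (2.5) can be computed without any spectral decomposition. Define

$$\zeta=\frac{1+2\sqrt2\,i}{3}.$$

Since $|\zeta|=1$ and $\operatorname{Re}\zeta=\frac13$, the function $f$ in (2.5) is the real part of $a/(a^2+\zeta b^2)$. If $G=A^*A+\lambda^2B^*B$, then

$$a^2=G^{-1}A^*A,\qquad b^2=\lambda^2G^{-1}B^*B,\qquad aW^*=G^{-1}A^* .$$

Therefore (2.3) becomes

$$\hat x=\operatorname{Re}\,\big[(A^*A+\zeta\lambda^2B^*B)^{-1}A^*h\big]. \tag{7.1}$$

So the best constant $2/\sqrt3$ is obtained from Miller's formula by turning the parameter $\lambda^2$ through the angle $\arccos\frac13$ and taking the real part.

The one complex system in (7.1) is nearly as well conditioned as the normal equations of (1.3). Its matrix is $G^{1/2}NG^{1/2}$, where

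$$N=T+\zeta(I-T),\qquad T=G^{-1/2}A^*AG^{-1/2},\qquad 0\le T\le I .$$

The matrix $N$ is normal. Its eigenvalues lie on the chord from 1 to $\zeta$, so their moduli lie between $\sqrt{2/3}$ and 1. If $\gamma$ denotes the ratio of the largest to the smallest singular value, it follows that

$$\gamma(A^*A+\zeta\lambda^2B^*B)\le\sqrt{3/2}\;\gamma(A^*A+\lambda^2B^*B). \tag{7.2}$$
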